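\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\xs}{x^{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spc}{\operatorname{SPC}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title[The saturation point of rescaled priors]{The saturation point of rescaled priors in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In a diagonal linear inverse problem with degree of ill-posedness $p$, a rescaled Gaussian prior of regularity $a$ contracts at the minimax rate only up to smoothness $1+2a+2p$. We show that this is an instance of a law for general priors. If a prior has the small ball probabilities of an $a$-regular process and tails of order $\exp(-ct^q)$, $q>1$, then no rescaling is minimax beyond smoothness $(1+qa+2p)/(q-1)$. No independence, convexity or linearity is assumed. For every linear operator which obeys a link condition, commuting or not, a log-concave prior reaches this threshold. For nonlinear forward maps the exact worst-case threshold is lower, namely $(1+qa+p)/(q-1)$: one prior reaches it for all maps, and beyond it there are maps for which every prior of the class fails. For $q=1$ this prior does not saturate, and a data-driven scale gives an oracle inequality without logarithmic loss.
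\end{abstract}
\maketitle

\section{Setup}

Let $X$ and $Y$ be real separable Hilbert spaces, and suppose that we observe
\begin{equation}\label{eq:model}
z=F(x)+\delta\xi ,
\end{equation}
with a possibly nonlinear map $F\colon X\to Y$, Gaussian white noise $\xi$ and noise level $0<\delta\le1$. Smoothness refers to a fixed orthonormal basis $(e_j)$ of $X$. We write $x_j=\ip{x}{e_j}$ and
\[
\|x\|_s^2=\sum_{j\ge1}j^{2s}x_j^2,\qquad S^\beta=\{x:\|x\|_\beta\le1\},\quad\beta>0 .
\]
The map $F$ will be smoothing of order $p\ge0$ in this scale. The prior $\Pi_\tau$ is the law of $\tau W$, where $W$ is a fixed random element of $X$ and the scale $\tau>0$ may depend on $\delta$.

\subsection*{Posterior contraction and saturation}
For data generated by $\xs$, the squared posterior contraction is
\[
\spc_s(\xs;\tau,\delta)=\E\int\|x-\xs\|_s^2\,\Pi_\tau(dx\mid z),\qquad -p\le s\le0 .
\]
The case $s=0$ is the reconstruction error, and $s=-p$ corresponds to the error in $F(x)$.

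Let $F$ be linear and diagonal, and let $W$ be centered Gaussian with covariance $\operatorname{diag}(j^{-1-2a})$. Knapik, van der Vaart and van Zanten \cite{KVZ} found that a suitable $\tau$ gives the minimax rate over $S^\beta$ precisely when $\beta\le1+2a+2p$. Agapiou and Math\'e \cite{AM} identified this limit with the saturation of Tikhonov regularization. They removed it, for commuting operators, by centering the prior at a preliminary estimate.

Both arguments rest on the explicit form of the posterior. They leave open whether a different data-independent prior of the same regularity would do better, which feature of a prior determines the limit, and what happens for other forward maps. Partial answers point to different thresholds.

For Gaussian priors and non-commuting linear operators, Math\'e \cite{M} obtains optimal rates up to $\beta=a+p+1/2$ from a link condition, and assumes an additional lifting condition beyond this point. For series priors with coefficient density proportional to $\exp(-|t|^q)$, $1\le q\le2$, the theory based on prior mass \cite{ADH,AS} reaches $\beta=a+1/q$ in the direct problem $F=I$. The corresponding value $a+1/2$ is also the limit of marginal likelihood scaling of Gaussian priors \cite{SVZ}. In contrast, the coordinatewise analysis of Dolera, Favaro and Giordano \cite{DFG} shows that for $F=I$ a rescaled Laplace series prior is minimax for every Sobolev smoothness. We know of no saturation bound for priors without a specific structure.

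\subsection*{Paradigm}
We describe a prior by two exponents: its regularity $a$, read from small ball probabilities, and the order $q$ of its tails. A rough prior must be shrunk strongly to have a small posterior spread. If its tails are light, shrinking makes its mass fall steeply between $0$ and $e_1$. We prove a Harnack inequality which says that a posterior cannot contract uniformly along so steep a descent. This leads to the following results.
\begin{itemize}
\item Every prior with exponents $(a,q)$ saturates at or before $(1+qa+2p)/(q-1)$ (Theorem~\ref{thm:lower}). In particular, at a given regularity and with Gaussian tails, the gain achieved in \cite{AM} requires a data-dependent prior.
\item For each linear operator this threshold is exact, without commutativity or lifting (Theorem~\ref{thm:linear}).
\item For nonlinear maps the exact worst-case threshold is $(1+qa+p)/(q-1)$, even if the prior may be designed for the map (Theorems~\ref{thm:nonlinear} and~\ref{thm:counter}).
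\item For $q=1$, a single prior with a data-driven scale is minimax for all $\beta$ and all these maps (Theorem~\ref{thm:adaptive}).
\end{itemize}

\subsection*{Outline}
Section~\ref{sec:harnack} contains the Harnack inequality. Assumptions and main results follow in Section~\ref{sec:main}, and examples in Section~\ref{sec:examples}. All proofs are collected in Section~\ref{sec:proofs}.

\section{What contraction demands of the prior}\label{sec:harnack}

Let $\Pi$ be any Borel probability measure on $X$. For data generated by $\xs$, Bayes' formula reads $\Pi(B\mid z)=\int_B\mathcal L\,d\Pi/\int\mathcal L\,d\Pi$, where
\[
\mathcal L(x)=\exp\Big(\frac{\ip{\xi}{F(x)-F(\xs)}}{\delta}-\frac{\|F(x)-F(\xs)\|^2}{2\delta^2}\Big),\qquad\E\mathcal L(x)=1 .
\]
We denote the noise-free normalizing constant by
\[
Z(\xs)=\int\exp\big(-\|F(x)-F(\xs)\|^2/(2\delta^2)\big)\,\Pi(dx).
\]
The next lemma is a form of the familiar principle that sets of very small prior mass have small posterior mass, which Castillo \cite{C} used to obtain lower bounds.

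\begin{lem}\label{lem:mass}
We have $\E\log\int\mathcal L\,d\Pi\ge\log Z(\xs)$. If $\E\,\Pi(B\mid z)\ge3/4$, then $Z(\xs)\le4\,\Pi(B)$.
\end{lem}

We apply it along a chain of truths. Let $B_s(x,\eps)$ denote the closed $\|\cdot\|_s$-ball with center $x$ and radius $\eps$.

\begin{prop}[Harnack inequality]\label{prop:harnack}
Let $F$ be $M$-Lipschitz with respect to $\|\cdot\|_s$, and let $\delta\le\eps\le\|u-v\|_s$. Suppose that $\E\,\Pi(B_s(\xs,\eps)\mid z)\ge3/4$ for every truth $\xs$ on the segment from $u$ to $v$. Then
\[
\Pi(B_s(u,\eps))\le\exp\Big(4(1+M^2)\,\|u-v\|_s\,\frac{\eps}{\delta^2}\Big)\,\Pi(B_s(v,\eps)).
\]
\end{prop}

The exponent is of order $\eps/\delta^2$, whereas the usual sufficient prior mass condition \cite{GGV} involves $\eps^2/\delta^2$. We shall see that the former determines the saturation point.

\section{Assumptions and main results}\label{sec:main}

\subsection{Link condition and the type of a prior}

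\begin{ass}[link condition]\label{ass:link}
There are $0<m\le M$ such that
\[
m\|x-x'\|_{-p}\le\|F(x)-F(x')\|\le M\|x-x'\|_{-p},\qquad x,x'\in X .
\]
\end{ass}

The simplest example is $T_0=\operatorname{diag}(j^{-p})$.

\begin{Def}[type]\label{def:type}
Let $a>0$ and $q\ge1$. The random element $W$ is of \emph{type} $(a,q)$ if
\begin{enumerate}
\item $-\log\PP(\|W\|_s\le\eps)\asymp\eps^{-1/(a-s)}$ as $\eps\to0$, for each $s\in[-p,0]$;
\item $\PP(\|W\|\ge t)\le C\exp(-ct^q)$ for all $t>0$, with some $c,C>0$.
\end{enumerate}
\end{Def}

The Gaussian prior of Section~1 is of type $(a,2)$, see \S\,\ref{sec:series}. Below, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ never depend on $\delta$, $\tau$ or $\xs$. We abbreviate $A=a+p+1/2$ and $\sigma=p+s+1/2$, and put
\[
J_\beta=\delta^{-1/(\beta+p+1/2)},\qquad
\tau_\beta=\delta J_\beta^{A}=J_\beta^{a-\beta},\qquad
\eps_{\beta,s}=\delta J_\beta^{\sigma}=J_\beta^{s-\beta}.
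\]
Here $\eps_{\beta,s}$ is the minimax rate over $S^\beta$ for $T_0$, cf.~\cite{Cav}. The standard lower bound uses only upper estimates for Kullback--Leibler divergences, so it persists under Assumption~\ref{ass:link}. Finally, let
\[
\bar\beta_s=\frac{1+qa+2p+s}{q-1},\qquad d_s(\beta)=1+qa+2p+s-(q-1)\beta ,
\]
with $\bar\beta_s=\infty$ for $q=1$. Thus $d_s(\beta)$ has the sign of $\bar\beta_s-\beta$, and comparison of exponents gives
\begin{equation}\label{eq:key}
\delta^2\tau_\beta^{-q}=\eps_{\beta,s}\,J_\beta^{-d_s(\beta)} .
\end{equation}

\subsection{The saturation bound}
Roughness forces posterior spread at the origin.

\begin{lem}\label{lem:spread}
Let $F$ satisfy the upper bound in Assumption~\ref{ass:link}, let $W$ be of type $(a,q)$, and let $s\in[-p,0]$. There are $\eta_0,J_0>0$ such that, for $\xs=0$ and $\tau=\delta J^A$ with real $J\ge J_0$,
\[
\E\,\Pi_\tau\big(B_s(0,\eta_0\delta J^\sigma)\mid z\big)<3/4 .
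\]
\end{lem}

Together with the Harnack inequality this gives the first main result.

\begin{thm}\label{thm:lower}
Let $F$ satisfy the upper bound in Assumption~\ref{ass:link}, let $W$ be of type $(a,q)$ with $q>1$, and let $s\in[-p,0]$. There are $\eta,\delta_0>0$ such that for all $\delta\le\delta_0$ and all $\tau>0$, some truth $\xs=te_1$, $0\le t\le1$, satisfies
\[
\E\,\Pi_\tau\big(\|x-\xs\|_s>\eta\,\eps_{\bar\beta_s,s}\mid z\big)>1/4 .
\]
Hence, for every $\beta>0$,
\[
\inf_{\tau>0}\ \sup_{\xs\in S^\beta}\spc_s(\xs;\tau,\delta)\ge\tfrac14\eta^2\eps_{\bar\beta_s,s}^2 ,
\]
and for $\beta>\bar\beta_s$ the minimax rate is missed by a power of $\delta$.
\end{thm}

\subsection{Linear problems}
Let $T$ be a linear operator which satisfies the link condition. Put $X_l=\operatorname{span}\{e_j:j<2^l\}$ for $l\ge0$. Let $H_l$ be the orthogonal complement of $X_l$ in $X_{l+1}$ for the inner product $\ip{T\cdot}{T\cdot}$. It has dimension $2^l$.

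\begin{Def}[block prior]
The $(a,q)$ \emph{block prior generated by} $T$ is the law of $W=\sum_{l\ge0}W_{(l)}$, where the $W_{(l)}$ are independent and $W_{(l)}$ has Lebesgue density on $H_l$ proportional to
\[
\exp\big(-2^l\,(2^{l(a+p)}\|Tw\|)^q\big).
\]
\end{Def}

This prior is symmetric and log-concave, and it is Gaussian for $q=2$. It does not depend on $\delta$, $\beta$ or the data. Priors with independent dyadic blocks were used for adaptation in \cite{GZ}, and projections in the inner product $\ip{T\cdot}{T\cdot}$ appear as a tool of proof in \cite{GVY}.

\begin{lem}\label{lem:type}
Every $(a,q)$ block prior is of type $(a,q)$.
\end{lem}

\begin{thm}\label{thm:linear}
Let $F=T$ be linear and satisfy Assumption~\ref{ass:link}, and use the $(a,q)$ block prior generated by $T$. Let $s\in[-p,0]$, $\beta\ne\bar\beta_s$ and $b=\min\{\beta,\bar\beta_s\}$. For a scale $\tau\asymp\tau_b$,
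\[
\sup_{\xs\in S^\beta}\spc_s(\xs;\tau,\delta)\lesssim\eps_{b,s}^2 .
\]
\end{thm}

So for every such operator, both the threshold and the saturated rate in Theorem~\ref{thm:lower} are exact.

\subsection{Nonlinear problems}

\begin{thm}\label{thm:nonlinear}
Let $F$ satisfy Assumption~\ref{ass:link}, and use the $(a,q)$ block prior generated by $T_0$. Let $\beta\ne\bar\beta_{-p}$ and $b=\min\{\beta,\bar\beta_{-p}\}$. For a scale $\tau\asymp\tau_b$ and all $s\in[-p,0]$,
\[
\sup_{\xs\in S^\beta}\spc_s(\xs;\tau,\delta)\lesssim\eps_{b,s}^2 .
\]
\end{thm}

For $s=-p$ this matches Theorem~\ref{thm:lower}, for every $F$. For $s=0$ and $q>1$ it stops at $\bar\beta_{-p}$, which is $p/(q-1)$ short of the linear threshold. No choice of prior can close this gap in general.

\begin{thm}\label{thm:counter}
For all $p,\beta>0$ there is a map $F\colon X\to X$ which satisfies Assumption~\ref{ass:link} with absolute constants and has the following property. If $W$ is of any type $(a,q)$ with $q>1$ and $\beta>\bar\beta_{-p}=(1+qa+p)/(q-1)$, then
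\[
\lim_{\delta\to0}\ \eps_{\beta,0}^{-2}\ \inf_{\tau>0}\ \sup_{\xs\in S^\beta}\spc_0(\xs;\tau,\delta)=\infty .
\]
\end{thm}

The map converts a small bias at a low frequency into an error at a high frequency, where the ill-posedness amplifies it. For linear maps the choice of the spaces $H_l$ prevents such a transfer. The proof shows that for this map any compensation by the prior would contradict the convexity of the log-partition function.

\subsection{Exponential tails and the choice of the scale}
For $q=1$, Theorem~\ref{thm:nonlinear} covers every $\beta$. The scale can then be selected by Lepski\u\i's principle \cite{L}, applied to posterior distributions. For $J\in\{1,2,4,\dots\}$, let $x$ and $x'$ be independent draws, given $z$, from the posteriors with scales $\delta J^A$ and $\delta(2J)^A$. Put $\Delta_J^2=\E[\|x-x'\|^2\mid z]$ and
\[
\hat J=\min\{J:\ \Delta_{K}\le\kappa\,\delta K^{p+1/2}\text{ for all dyadic }K\ge J\},\qquad\hat\tau=\delta\hat J^A .
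\]

\begin{thm}\label{thm:adaptive}
Let $F$ satisfy Assumption~\ref{ass:link}, and use the $(a,1)$ block prior generated by $T_0$, with any $a>0$. If $\kappa\ge\kappa_0(a,p,m,M)$, then $\hat J<\infty$ almost surely and, for every $\xs\in X$,
\[
\E\int\|x-\xs\|^2\,\Pi_{\hat\tau}(dx\mid z)\le C\min_{J\in\mathbb N}\Big\{\sum_{j\ge J}(\xs_j)^2+\delta^2J^{2p+1}\Big\}.
\]
\end{thm}

\section{Examples and discussion}\label{sec:examples}

\subsection{Series priors}\label{sec:series}
Let $W=\sum_jj^{-a-1/2}\zeta_je_j$ with independent $\zeta_j$ of density proportional to $\exp(-|t|^q)$. Up to normalization these are the priors of \cite{ADH,AS}.

\begin{prop}\label{prop:series}
This $W$ is of type $(a,q)$. If $1\le q\le2$ and $F=T_0$, then it satisfies the conclusion of Theorem~\ref{thm:linear}.
\end{prop}

For $1<q\le2$ these priors therefore saturate exactly at $(1+qa+2p)/(q-1)$. This joins the Gaussian result of \cite{KVZ} to the absence of saturation for $q=1$, $p=0$ found in \cite{DFG}.

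It also explains the smaller value $a+1/q$. At the scale $\tau_\beta$ a small neighborhood of $e_1$ has prior mass at most $C\exp(-cJ_\beta^{q(\beta-a)})$. The usual prior mass condition asks for $\exp(-CJ_\beta)$, so it fails for $\beta>a+1/q$, although the posterior still contracts optimally.

At the other extreme, a bounded $W$ which satisfies item (1) of Definition~\ref{def:type} is of type $(a,q)$ for all $q$. Letting $q\to\infty$ in Theorem~\ref{thm:lower} shows that no rescaling of it is minimax for any $\beta>a$.

\subsection{A semilinear source problem}
Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, $X=Y=L^2(\Omega)$, and let $(e_j)$ be the Dirichlet eigenfunctions. For a nondecreasing Lipschitz function $g$, let $u=F(x)$ solve
\[
-\Delta u+g(u)=x,\qquad u|_{\partial\Omega}=0 .
\]
The difference $w=F(x)-F(x')$ solves $(-\Delta+k)w=x-x'$ for a function $0\le k\le\operatorname{Lip}(g)$. With $v=(-\Delta)^{-1}(x-x')$ we have
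\[
v=w+(-\Delta)^{-1}(kw),\qquad w=v-(-\Delta+k)^{-1}(kv).
\]
Hence $\|w\|\asymp\|v\|$, and Weyl's law gives Assumption~\ref{ass:link} with $p=2/d$.

Theorem~\ref{thm:adaptive} gives the squared rate $\delta^{4\beta/(1+2\beta+2p)}$ on every $S^\beta$. It gives $\delta^2\log^{1+2p}(1/\delta)$ for exponentially decaying coefficients, and $\delta^2$ for finite expansions. The first two are the rates obtained in \cite{AM} for diagonal linear problems, with a center built from spectral cut-off and a scale that depends on the smoothness. Under weaker, local stability assumptions, Giordano and Szab\'o \cite{GS} obtain adaptive rates in nonlinear problems up to logarithmic factors, using truncated Gaussian priors.

\subsection{Summary and discussion}
Table~\ref{tab} lists the best saturation point among priors of type $(a,q)$.

\begin{table}[ht]
\renewcommand{\arraystretch}{2}
\centering
\begin{tabular}{||l|c||c|c|c||}
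\hline\hline
forward map & loss & $q>1$ & $q=2$ & $q=1$\\\hline\hline
each linear map & $s=0$ & $\dfrac{1+qa+2p}{q-1}$ & $1+2a+2p$ & $\infty$\\
worst nonlinear map & $s=0$ & $\dfrac{1+qa+p}{q-1}$ & $1+2a+p$ & $\infty$\\
each map & $s=-p$ & $\dfrac{1+qa+p}{q-1}$ & $1+2a+p$ & $\infty$\\[1ex]\hline\hline
\end{tabular}
\vspace*{.5\baselineskip}
\caption{Exact thresholds under Assumption~\ref{ass:link}.}\label{tab}
\end{table}

The positive results have counterparts for penalized least squares. The value $1+2a+p$ is the end of Natterer's range \cite{N} for Tikhonov regularization in Hilbert scales. For Besov penalties the admissible smoothness depends on the fine index, and it is unlimited when this index is one \cite{WSH,HM}. Those results concern minimizers for particular penalties. Theorems~\ref{thm:lower} and~\ref{thm:counter} concern the posterior for an arbitrary prior of given type.

Some limits of our results should be noted. The lower bounds are worst-case statements and apply to scales which do not depend on the data. At the thresholds themselves our upper bounds lose a logarithmic factor. The map in Theorem~\ref{thm:counter} depends on $\beta$, and we do not determine the threshold in the norm of $X$ for each individual nonlinear map.

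\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection*{The saturation bound}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $v$ be the mean of $F(x)-F(\xs)$ under the probability measure obtained by normalizing the integrand of $Z(\xs)$. Jensen's inequality gives
\[
\int\mathcal L\,d\Pi\ge Z(\xs)\exp(\ip{\xi}{v}/\delta).
\]
This proves the first claim. It also shows that $\int\mathcal L\,d\Pi\ge Z(\xs)$ with probability at least $1/2$. Since $\E\int_B\mathcal L\,d\Pi=\Pi(B)$, we get $\E\,\Pi(B\mid z)\le1/2+\Pi(B)/Z(\xs)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:harnack}]
Take points $u=u_0,\dots,u_n=v$ on the segment with $\|u_{i+1}-u_i\|_s\le\eps$ and $n\le2\|u-v\|_s/\eps$. On $B_s(u_i,\eps)$ we have $\|F(x)-F(u_{i+1})\|\le2M\eps$. By Lemma~\ref{lem:mass},
\[
e^{-2M^2\eps^2/\delta^2}\,\Pi(B_s(u_i,\eps))\le Z(u_{i+1})\le4\,\Pi(B_s(u_{i+1},\eps)).
\]
Iterate this inequality, and use $\log4\le2\eps^2/\delta^2$.
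\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
For large $J$ and $0<\eta_0\le1$, Definition~\ref{def:type} gives
\begin{gather*}
Z(0)\ge e^{-M^2J/2}\,\PP(\|W\|_{-p}\le J^{-a-p})\ge e^{-CJ},\\
\Pi_\tau(B_s(0,\eta_0\delta J^\sigma))=\PP(\|W\|_s\le\eta_0J^{s-a})\le\exp\big(-c\,\eta_0^{-1/(a-s)}J\big).
\end{gather*}
For small $\eta_0$ the second quantity is less than $Z(0)/4$. Apply Lemma~\ref{lem:mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $b=\bar\beta_s$ and $\eps=\eta\eps_{b,s}$ with $\eta\le\eta_0$. For small $\delta$ we have $\delta\le\eps\le1/2$ and $J_b\ge J_0$. Suppose that $\E\,\Pi_\tau(B_s(\xs,\eps)\mid z)\ge3/4$ for all $\xs=te_1$, $0\le t\le1$. Lemma~\ref{lem:spread} forces $\tau<\tau_b$. Hence
\begin{gather*}
\Pi_\tau(B_s(0,\eps))\ge\PP(\|W\|_s\le\eta J_b^{s-a})\ge e^{-C_\eta J_b},\\
\Pi_\tau(B_s(e_1,\eps))\le\PP(\tau_b\|W\|\ge1/2)\le C\exp(-c\,\eps_{b,s}/\delta^2),
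\end{gather*}
where the last step uses \eqref{eq:key} and $d_s(b)=0$. Since $\|\cdot\|_{-p}\le\|\cdot\|_s$, Proposition~\ref{prop:harnack} applies and yields
\[
\big(c-4(1+M^2)\eta\big)\,\eps_{b,s}/\delta^2\le C_\eta J_b+C .
\]
Fix $\eta$ so small that the bracket is positive. As $\eps_{b,s}/\delta^2=J_b^{1+b+2p+s}$ and $b+2p+s>0$, the inequality fails for small $\delta$.
\end{proof}

\subsection*{Block priors}
Write $|u|=\|Tu\|$ for the generating operator $T$. Let $u_{(l)}$ be the $|\cdot|$-orthogonal projection of $u$ onto $H_l$, and put $u_{<k}=\sum_{l<k}u_{(l)}$ and $u_{\ge k}=u-u_{<k}$. Then $|u_{\ge k}|$ is the $|\cdot|$-distance from $u$ to $X_k$. For $t\ge-p$ the link condition therefore gives
\begin{equation}\label{eq:JB}
|u_{\ge k}|\lesssim2^{-k(t+p)}\|u\|_t,\qquad \|w\|_t\lesssim2^{k(t+p)}|w|\quad(w\in X_{k+1}).
\end{equation}
The series $\sum_lu_{(l)}$ converges to $u$ coordinatewise, and so
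\begin{equation}\label{eq:sum}
\|u\|_s\lesssim\sum_l2^{l(s+p)}|u_{(l)}| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
Let $n=2^l$. The variable $N_l=2^{l(a+p)}|W_{(l)}|$ has density proportional to $t^{n-1}e^{-nt^q}$. The integral of this function is $\Gamma(n/q)/(qn^{n/q})$, which lies between $c^n$ and $C^n$. Moreover $\E\exp(nN_l^q/2)=2^{n/q}$, whence
\begin{equation}\label{eq:tail}
\PP(N_l>t)\le\exp(-2^lt^q/4),\qquad t\ge4 .
\end{equation}
It follows that, for $0<t\le1$ and $r\ge1$,
\begin{equation}\label{eq:N}
(ct)^{2^l}\le\PP(N_l\le t)\le(Ct)^{2^l},\qquad(\E N_l^r)^{1/r}\le Cr^{1/q}.
\end{equation}
The rest of the proof uses only \eqref{eq:N} and independence.

By \eqref{eq:JB}, $\|W\|_s\le\sum_l\|W_{(l)}\|_s\lesssim\sum_l2^{-l(a-s)}N_l$. So the series converges in $X$, and $(\E\|W\|^r)^{1/r}\lesssim r^{1/q}$. This gives the tail bound.

Suppose that $N_l\le2^{-(k-l)(a-s+1)}$ for all $l<k$, and that $\sum_{l\ge k}2^{-l(a-s)}N_l$ is at most twice its mean. Then $\|W\|_s\lesssim2^{-k(a-s)}$. This event has probability at least $\frac12\exp(-C\sum_{l<k}2^l(k-l))\ge e^{-C2^k}$, which is the lower small ball bound.

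Conversely, $\|W\|_s\le\eps$ implies $N_k\lesssim\eps2^{k(a-s)}$ by \eqref{eq:JB}. Choose $k$ such that $2^{k(a-s)}$ is of the order of a small multiple of $1/\eps$. Then \eqref{eq:N} bounds the probability by $e^{-2^k}$.
\end{proof}

From now on $J=2^L$ and $\tau=\delta J^A$. Under $\Pi_\tau$ the block $x_{(l)}$ has density proportional to $e^{-V_l}$, where
\[
V_l(w)=2^l(|w|/\lambda_l)^q,\qquad\lambda_l=\tau2^{-l(a+p)}=\delta2^{l/2}(J/2^l)^A .
\]
The subgradients of $V_l$ at $\xs_{(l)}$ have norm at most $g_l=q2^l\lambda_l^{-q}|\xs_{(l)}|^{q-1}$, with the convention $0^0=1$. For $q=1$ we have $\delta^2\sum_{l<L}g_l^2\le J$, whatever $\xs$ is.

The next proposition uses tests and ratios of prior masses, as in \cite[Thm.~2.4]{GGV}. The passage to stronger norms on a sieve follows the idea of \cite{KS}.

\begin{prop}\label{prop:upper}
Let $F$ satisfy Assumption~\ref{ass:link}, use any block prior, and let $s\in[-p,0]$ and $\xs\in X$. Put $h=\xs_{<L}$ and
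\[
R_0=J+\delta^{-2}|\xs-h|^2+\delta^2\sum_{l<L}g_l^2 .
\]
There is a constant $C_0$ such that for all $R\ge C_0R_0$,
\[
\E\,\Pi_\tau\big(\|x-h\|_s>C_0\delta R^\sigma\mid z\big)\le C_0e^{-R/C_0}.
\]
In particular, $\E\int\|x-h\|_s^2\,\Pi_\tau(dx\mid z)\lesssim\delta^2R_0^{2\sigma}$.
\end{prop}

\begin{proof}
\emph{High blocks.} For $K=2^k\ge J$ let $\mathcal S_K=\{x:|x_{(l)}|\le4\lambda_l\text{ for all }l\ge k\}$. This event is independent of $x_{<L}$. By \eqref{eq:tail}, $\Pi_\tau(\mathcal S_K^c)\le2e^{-K}$ and $\Pi_\tau(\mathcal S_K)\ge1/3$. On $\mathcal S_K$, \eqref{eq:sum} gives
\begin{equation}\label{eq:sieve}
|x_{\ge k}|\lesssim\delta\sqrt K,\qquad\|x_{\ge k}\|_s\lesssim\tau K^{s-a}\le\delta K^\sigma .
\end{equation}

\emph{Low blocks.} Let $V(w)=\sum_{l<L}V_l(w_{(l)})$ on $X_L$. By convexity, $V(h+u)\ge V(h)-\sqrt{R_0}\,|u|/\delta$. In the other direction,
\[
V_l(h_{(l)}+u_{(l)})\le V_l(h_{(l)})+C\big(g_l|u_{(l)}|+V_l(u_{(l)})\big).
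\]
Since $\lambda_l\ge\delta2^{l/2}$ for $l<L$, this gives $V(h+u)\le V(h)+CR_0$ on
\[
U_0=\{u\in X_L:|u_{(l)}|\le\delta2^{l/2}\text{ for all }l<L\}.
\]
The volume of $U_0$ is at least $(c\delta)^{J-1}$. A ball of radius $2\delta\sqrt R$ in $X_L$ has volume at most $(C\delta\sqrt{R/J})^{J-1}$. With $U=\{x_{<L}-h\in U_0\}\cap\mathcal S_J$ we obtain, for $R\ge R_0$,
\begin{equation}\label{eq:ratio}
\Pi_\tau\big(|x_{<L}-h|\le2\delta\sqrt R\big)\le e^{C\sqrt{RR_0}}\,\Pi_\tau(U).
\end{equation}

\emph{Denominator.} On $U$ we have $\|F(x)-F(\xs)\|^2\lesssim\delta^2R_0$. By Jensen's inequality, $\int\mathcal L\,d\Pi_\tau\ge\Pi_\tau(U)e^{-CR_0+G}$, where $G$ is centered Gaussian with variance at most $CR_0$. Thus, outside an event of probability $e^{-R}$,
\begin{equation}\label{eq:denominator}
\int\mathcal L\,d\Pi_\tau\ge e^{-C\sqrt{RR_0}}\,\Pi_\tau(U).
\end{equation}

\emph{Shells.} Let $\eta\in(0,1/2)$ be a small constant, let $R\ge2R_0/\eta$, and choose $K=2^k\in(\eta R/2,\eta R]$. Then $K\ge J$. Independence, \eqref{eq:ratio} and \eqref{eq:denominator} give
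\begin{equation}\label{eq:off}
\E\,\Pi_\tau\big(\{|x-h|\le2\delta\sqrt R\}\setminus\mathcal S_K\mid z\big)\le e^{-R}+2e^{C\sqrt{RR_0}-\eta R/2}.
\end{equation}
On $\mathcal A=\{\delta\sqrt R<|x-h|\le2\delta\sqrt R\}\cap\mathcal S_K$ we have $\|F(x)-F(\xs)\|\ge D:=c\delta\sqrt R$. There $x_{<k}$ ranges in a ball of radius $2\delta\sqrt R$ and dimension less than $K$, while $|x_{\ge k}|\lesssim\delta\sqrt{\eta R}$. For small $\eta$ we can therefore split $\mathcal A$ into at most $e^{CK}$ pieces whose images under $F$ have diameter at most $D/4$. Here $C$ does not depend on $\eta$.

Pick a point $x^i$ in each piece, and let $\nu_i$ be the unit vector in the direction of $F(x^i)-F(\xs)$. Let $\phi$ be the indicator of the event $\max_i\ip{z-F(\xs)}{\nu_i}>D/2$. Gaussian tail bounds give $\E\phi\le e^{CK-cR}$ and, by a change of measure, $\E[(1-\phi)\mathcal L(x)]\le e^{-cR}$ for $x\in\mathcal A$. Hence
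\begin{equation}\label{eq:on}
\E\,\Pi_\tau(\mathcal A\mid z)\le e^{C\eta R-cR}+e^{-R}+e^{C\sqrt{RR_0}-cR}.
\end{equation}
Take first $\eta$ small and then $R/R_0$ large. Both \eqref{eq:off} and \eqref{eq:on} are then at most $Ce^{-cR}$. Summing over $R,4R,16R,\dots$, we see that the complement of $\{|x-h|\le\delta\sqrt R\}\cap\mathcal S_K$ has expected posterior mass at most $Ce^{-cR}$. On that set, \eqref{eq:JB} and \eqref{eq:sieve} give
\[
\|x-h\|_s\lesssim K^{p+s}\delta\sqrt R+\delta K^\sigma\lesssim\delta R^\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
We first record two bounds for general $s\in[-p,0]$. Let $\beta\ne\bar\beta_s$, $b=\min\{\beta,\bar\beta_s\}$, and $J=2^L\in[J_b,2J_b)$. For $\xs\in S^\beta$, \eqref{eq:JB} gives $2^{l(p+s)}g_l\lesssim\tau^{-q}2^{ld_s(\beta)}$. If $\beta<\bar\beta_s$ the sum over $l<L$ is dominated by its last term, and otherwise by its first. In both cases \eqref{eq:key} yields
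\begin{equation}\label{eq:bias}
\delta^2\sum_{l<L}2^{l(p+s)}g_l\lesssim\delta^2\tau^{-q}\sum_{l<L}2^{ld_s(\beta)}\lesssim\eps_{b,s}.
\end{equation}
Further, by \eqref{eq:JB} and \eqref{eq:sum},
\begin{equation}\label{eq:approx}
\|\xs-h\|_t\lesssim J^{t-\beta}\lesssim\eps_{b,t},\qquad t\in[-p,0].
\end{equation}
Now take $b=\min\{\beta,\bar\beta_{-p}\}$. Since $\eps_{b,-p}\asymp\delta\sqrt J$, the two bounds with index $-p$ show that $R_0\lesssim J$. Proposition~\ref{prop:upper} and \eqref{eq:approx} give the claim in every norm $\|\cdot\|_s$.
\end{proof}

\begin{lem}\label{lem:convex}
Let $V\colon\mathbb R^n\to\mathbb R$ be convex, with subgradient $v$ at $\theta$. If $w$ has density proportional to $\exp(-|w-y|^2/(2\delta^2)-V(w))$, then
\[
\E|w-\theta|^2\le2n\delta^2+|y-\theta-\delta^2v|^2 .
\]
For $y\sim\mathcal N(\theta,\delta^2I)$ the right hand side has mean $3n\delta^2+\delta^4|v|^2$.
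\end{lem}

\begin{proof}
Integration by parts and the monotonicity of $\nabla V$ give
\begin{align*}
n\delta^2&=\E\ip{w-\theta}{w-y+\delta^2\nabla V(w)}\\
&\ge\E|w-\theta|^2-\E\ip{w-\theta}{y-\theta-\delta^2v}.
\end{align*}
Apply $\ip{u}{u'}\le(|u|^2+|u'|^2)/2$ to the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Choose $J$ as for \eqref{eq:bias}. The spaces $TH_l$ are mutually orthogonal. So the posterior is a product over the blocks, and its $l$-th factor depends only on the projection of $z$ onto $TH_l$. In this proof $\E$ also averages over the posterior. Lemma~\ref{lem:convex}, \eqref{eq:sum} and \eqref{eq:bias} give
\[
\big(\E\|x_{<L}-h\|_s^2\big)^{1/2}\lesssim\sum_{l<L}2^{l(p+s)}\big(\delta2^{l/2}+\delta^2g_l\big)\lesssim\eps_{b,s}.
\]
The law of $x_{\ge L}$ does not change if the truth $\xs$ is replaced by $\xs-h$. The low blocks of this new truth vanish, so its value of $R_0$ is $O(J)$ by \eqref{eq:approx}. By \eqref{eq:JB} we have $\|x_{\ge L}\|_s\lesssim\|x\|_s+J^{p+s}\|x\|_{-p}$. Proposition~\ref{prop:upper} therefore gives $\E\|x_{\ge L}\|_s^2\lesssim\delta^2J^{2\sigma}\asymp\eps_{b,s}^2$. Adding \eqref{eq:approx} completes the proof.
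\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Put $\psi(J)=\delta J^{p+1/2}$. Let $\varrho_J^2$ be the posterior mean of $\|x-\xs\|^2$ at scale $\delta J^A$. The triangle inequality in $L^2$ gives
\[
\varrho_J-\varrho_{2J}\le\Delta_J\le\varrho_J+\varrho_{2J}.
\]
Let $J^\circ$ be the least dyadic $J$ with $\sum_{j\ge J}(\xs_j)^2\le\psi(J)^2$. By considering $J\le J^\circ/2$ and $J>J^\circ/2$ separately, we see that $\psi(J^\circ)^2$ is at most a constant times the minimum in the theorem.

For dyadic $J\ge J^\circ$ we have $R_0\le3J$ and $\|\xs-h\|\le\psi(J)$. Integrating the tail bound of Proposition~\ref{prop:upper} and using Jensen's inequality, we find $C_1$ such that
\[
\E\big(\varrho_J^2-C_1^2\psi(J)^2\big)_+\lesssim\psi(J)^2e^{-J},\qquad J\ge J^\circ .
\]
Let $\kappa_0=2^{p+5/2}C_1$. On $\Omega_J=\{\Delta_J>\kappa\psi(J)\}$, the variable $\bar\varrho=\max\{\varrho_J,\varrho_{2J}\}$ exceeds $2C_1\psi(2J)$, and so $\bar\varrho^2\le2(\bar\varrho^2-C_1^2\psi(2J)^2)$. For $J\ge J^\circ$ this implies
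\[
\PP(\Omega_J)\lesssim e^{-J},\qquad\E[\varrho_{2J}^2;\Omega_J]\lesssim\psi(J)^2e^{-J}.
\]
Thus $\hat J$ is finite almost surely. Since $\{\hat J=2J\}\subset\Omega_J$, we also get $\E[\varrho_{\hat J}^2;\hat J>J^\circ]\lesssim\delta^2$. On $\{\hat J\le J^\circ\}$, summation over dyadic $J$ gives
\[
\varrho_{\hat J}\le\varrho_{J^\circ}+\kappa\sum_{J<J^\circ}\psi(J)\le\varrho_{J^\circ}+C\kappa\psi(J^\circ).
\]
Altogether $\E\varrho_{\hat J}^2\lesssim\psi(J^\circ)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:series}]
For the blocks of $T_0$ we have $N_l^2\asymp2^{-l}\sum_{2^l\le j<2^{l+1}}\zeta_j^2$. The density of $\zeta_j$ is bounded, and bounded below near zero. Volume estimates and Minkowski's inequality therefore give \eqref{eq:N}, and $W$ is of type $(a,q)$.

Choose $J$ as for \eqref{eq:bias}. Coordinate $j$ has noise level $\delta_j=\delta j^p$ and prior scale $\mu_j=\tau j^{-a-1/2}=\delta_j(J/j)^A$. Let $Q_j$ be its squared posterior contraction. For $j<J$, Lemma~\ref{lem:convex} gives
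\[
Q_j\le3\delta_j^2+q^2\delta_j^4\mu_j^{-2q}|\xs_j|^{2q-2}.
\]
Since $t\mapsto t^{q-1}$ is concave, the sum of $|\xs_j|^{2q-2}$ over block $l$ is at most $2^{l(1-(q-1)(1+2\beta))}$. Hence the sum of $j^{2s}Q_j$ over this block is at most $C\delta^22^{2l\sigma}+C\delta^4\tau^{-2q}2^{2ld_s(\beta)}$. By \eqref{eq:bias}, these add up to $O(\eps_{b,s}^2)$.

For $j\ge J$ we claim that $Q_j\lesssim\mu_j^2+(\xs_j)^2$, which again sums to $O(\eps_{b,s}^2)$. Rescale so that $\delta_j=1$ and $\mu=\mu_j\le1$, and write $y=\theta+\xi_j$ for the observation. If $|y|\le1/(2\mu)$, then by the symmetry of $\zeta_1$ the posterior second moment is at most
\[
\mu^2\,\E[\zeta_1^2e^{|\zeta_1|/2}]\big/\E e^{-\zeta_1^2/2}.
\]
Otherwise it is at most $2+y^2\le9y^2$, by Lemma~\ref{lem:convex} applied at the origin. Finally,
\[
\E[y^2;|y|>1/(2\mu)]\le4\theta^2+4\E[\xi_j^2;|\xi_j|>1/(4\mu)]\lesssim\theta^2+\mu^2 .\qedhere
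\]
\end{proof}

\subsection*{The nonlinear obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{Step 1: the map.} Let $\Lambda=2000$. For $n\ge n_0$, with $n_0$ large, put
\[
r_n=n^{-1}2^{-n(\beta+p)},\qquad E_n=\operatorname{span}\{e_i:\ i\text{ even},\ 2^n\le i<2^{n+1}\}.
\]
There are $\Lambda$-Lipschitz curves $\gamma_n\colon\mathbb R\to E_n$ with $\|\gamma_n(t)\|=r_n$ and
\begin{equation}\label{eq:orth}
|\ip{\gamma_n(t)}{\gamma_n(t')}|\le r_n^2/10\qquad\text{if }r_n/100\le|t-t'|\le2 .
\end{equation}
To see this, take $N=2^{n-2}$ and $\gamma_n(t)=r_nN^{-1/2}(\cos\omega_it,\sin\omega_it)_{i\le N}$, with independent $\omega_i$ uniform on $[0,\Lambda/r_n]$. At lag $u$ the normalized inner product is $N^{-1}\sum_i\cos\omega_iu$. Its mean has modulus at most $r_n/(\Lambda u)\le1/20$ in the stated range. Its deviation from the mean is $2\Lambda/r_n$-Lipschitz in $u$. Since $N/\log(1/r_n)\to\infty$, Hoeffding's inequality on a grid of mesh $r_n/(80\Lambda)$ shows that, with positive probability, the deviation is at most $1/20$ on all of $[0,2]$. Fix such frequencies.

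Define
\[
\Psi(y)=\sum_{n\ge n_0}\big(\gamma_n(y_{2n+1})-\gamma_n(0)\big),\qquad F(x)=T_0x-\Psi(T_0x).
\]
The map $\Psi$ is $\Lambda$-Lipschitz. It depends only on odd coordinates, and its values have only even ones. Hence $I-\Psi$ has the inverse $I+\Psi$, and Assumption~\ref{ass:link} holds with $M=1/m=1+\Lambda$. For large $n_0$ we have $\|\Psi(y)\|_{\beta+p}\le1/4$ for all $y$. Call $y$ \emph{admissible} if $\|y\|_{\beta+p}\le3/4$. Each admissible $y$ equals $F(\xs)$ for some $\xs\in S^\beta$, and $F(0)=0$.

\emph{Step 2: consequences of optimal contraction.} Write $J=J_\beta$. Suppose that the theorem fails. Then, along a sequence $\delta\to0$ with suitable scales $\tau$, we have $\sup_{S^\beta}\spc_0\le\eps^2$ for $\eps=C_\ast J^{-\beta}$. Markov's inequality and Lemma~\ref{lem:spread} give $\tau\lesssim\tau_\beta$.

Let $n$ be the largest integer with $2^n\le J(\log J)^{-2/\beta}$. Put $j=2n+1$, $r=r_n$, $\gamma=\gamma_n$ and $\rho=2^{-np}\eps$. For small $\delta$,
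\begin{equation}\label{eq:sizes}
2^{n\beta}\eps=o(1),\qquad\rho=o(r),\qquad\delta2^{n/2}\le r\le J^{-\beta-p}(\log J)^C .
\end{equation}
Let $P$ and $P_n$ be the orthogonal projections onto $X_{n+1}$ and $E_n$. The space $X_{n+1}$ contains $e_j$ and $E_n$.

For data $z=y+\delta\xi$, draw $x$ from the posterior and put $U=F(x)$. Let $\E_y$ be the joint expectation over $\xi$ and $x$, and let $B(y)=\E_yU-y$. For admissible $y=F(\xs)$ we have $U-y=T_0(x-\xs)-\Psi(U)+\Psi(y)$. It follows that
\begin{gather}
\|PB(y)\|_{\beta+p}\le2^{(n+1)\beta}\eps+\tfrac12\le1,\label{eq:a}\\
\E_y\|(I-P)(U-y)\|^2\lesssim r^2,\qquad\E_y(U_j-y_j)^2\le\eps^2,\label{eq:b}\\
\|P_nB(y)-\gamma(y_j)+\E_y\gamma(U_j)\|\le\rho .\label{eq:c}
\end{gather}

\emph{Step 3: a convex potential.} For $y\in X_{n+1}$ put
\[
\Phi(y)=\delta^2\,\E\log\int\exp\Big(\frac{\ip{y+\delta\xi}{F(x)}-\|F(x)\|^2/2}{\delta^2}\Big)\Pi_\tau(dx)
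\]
and $\mathcal I(y)=\|y\|^2/2-\Phi(y)$. Then $\delta^{-2}\mathcal I(y)=-\E\log\int\mathcal L\,d\Pi_\tau$ is the Kullback--Leibler divergence of the law of $y+\delta\xi$ from the prior predictive law. It is finite by Lemma~\ref{lem:mass}. So $\Phi$ is a finite expectation of smooth convex functions. It is therefore convex and differentiable, with $\nabla\Phi(y)=P\E_yU$ and $\nabla\mathcal I(y)=-PB(y)$.

For $0\le t\le t_0:=j^{-\beta-p}/4$ define
\[
G(t)=\min\big\{\mathcal I(te_j+v)+2\|v\|^2:\ v\in X_{n+1},\ \|v\|_{\beta+p}\le1/2\big\}.
\]
Fix $t$ and a minimizer $v$. The point $y=te_j+v$ is admissible. The Lagrange conditions read $(4+\mu i^{2(\beta+p)})v_i=B_i(y)$ for $i<2^{n+1}$, with $\mu\ge0$. By \eqref{eq:a} we get $\|v\|_{\beta+p}\le1/4$, so that $\mu=0$ and $4v=PB(y)$. Convexity and minimality now give, for all $w\in X_{n+1}$ with $\|w\|_{\beta+p}\le1/4$,
\begin{equation}\label{eq:D}
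0\le D(w):=\Phi(y+w)-\Phi(y)-\ip{\nabla\Phi(y)}{w}\le\tfrac52\|w\|^2 .
\end{equation}
In the next two steps we show that $-B_j(y)\lesssim r$ at every such $y$.

\emph{Step 4: concentration of $U_j$.} For fixed $\xi$, the function averaged in $\Phi$ has Hessian $\delta^{-2}\Cov(PU\mid z)$. By \eqref{eq:D} and Fatou's lemma for second differences, $\E_y\Var(U_i\mid z)\le5\delta^2$ for $i<2^{n+1}$. With \eqref{eq:sizes} and \eqref{eq:b} this gives $\E_y\tr\Cov(U\mid z)\lesssim r^2$.

The posterior mean $f(\xi)$ of $U_j$ has gradient $\delta^{-1}\Cov(U_j,U\mid z)$. By the Cauchy--Schwarz inequality,
\[
\E\|\nabla f\|\le\delta^{-1}\big(\E_y\Var(U_j\mid z)\big)^{1/2}\big(\E_y\tr\Cov(U\mid z)\big)^{1/2}\lesssim r .
\]
We use the Gaussian Poincar\'e inequality $\E|f-\E f|\le\sqrt{\pi/2}\,\E\|\nabla f\|$ from \cite{P}. It extends to our setting by conditioning on finitely many coordinates of $\xi$ and martingale convergence. We obtain
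\begin{equation}\label{eq:conc}
\E_y|U_j-\E_yU_j|\lesssim r .
\end{equation}

Let $\ell=r/100$ and $y'=y+\ell e_j$, which is admissible. Let $\nu$ be $e_j$ or a unit vector in $E_n$. Then $\|\ell e_j+\ell\nu\|_{\beta+p}\lesssim1/n$, so \eqref{eq:D} applies. Since $D$ is convex and nonnegative,
\begin{equation}\label{eq:stable}
\ip{\E_{y'}U-\E_yU}{\nu}=\ip{\nabla D(\ell e_j)}{\nu}\le D(\ell e_j+\ell\nu)/\ell\le r/10 .
\end{equation}
For fixed $\xi$, the posterior at $y'$ is the posterior at $y$ tilted by $\exp(\ell U_j/\delta^2)$. Hence the two laws of $U_j$ have a coupling with $U_j'\ge U_j$. By \eqref{eq:stable} with $\nu=e_j$, and by \eqref{eq:conc},
\begin{equation}\label{eq:conc2}
\E_{y'}|U_j-\E_yU_j|\lesssim r .
\end{equation}

\emph{Step 5: the bias of $U_j$.} Put $g=\gamma(y_j+\ell)-\gamma(y_j)$. By \eqref{eq:orth}, $\frac95r^2\le\|g\|^2\le4r^2$. Subtract \eqref{eq:c} at $y$ from \eqref{eq:c} at $y'$, and take the inner product with $g$. As $P_ny'=P_ny$, \eqref{eq:stable} with $\nu=g/\|g\|$ gives
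\[
\tfrac95r^2\le\tfrac15r^2+4\rho r+\E_{y'}\ip{\gamma(U_j)}{g}-\E_y\ip{\gamma(U_j)}{g}.
\]
We always have $|\ip{\gamma(U_j)}{g}|\le2r^2$. If $y_j-1\le U_j\le y_j-\ell$, then \eqref{eq:orth} improves this to $r^2/5$. Let $\pi$ and $\pi'$ be the probabilities, at $y$ and at $y'$, that $U_j$ lies outside this interval. Then $\frac65\le4\rho/r+2(\pi+\pi')$, and so $\pi+\pi'\ge1/2$ for small $\delta$.

Suppose that $-B_j(y)=y_j-\E_yU_j\ge2\ell$. Markov's inequality, with \eqref{eq:conc} and \eqref{eq:conc2} for the upper end of the interval and \eqref{eq:b} for the lower end, gives
\[
\pi+\pi'\le Cr/|B_j(y)|+2\eps^2 .
\]
Hence $-B_j(y)\lesssim r$ in all cases, uniformly in $t$.

\emph{Step 6: conclusion.} The function $G$ is continuous. Keeping the minimizer $v$ fixed shows that its upper right derivative at $t$ is at most $\partial_j\mathcal I(y)=-B_j(y)\lesssim r$. Since $\tau\lesssim\tau_\beta$, we have $Z(0)\ge e^{-CJ}$ as in the proof of Lemma~\ref{lem:spread}. Lemma~\ref{lem:mass} and \eqref{eq:sizes} now give
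\begin{equation}\label{eq:Gup}
G(t_0)\le\mathcal I(0)+Cr\lesssim\delta^2J+r\lesssim J^{-\beta-p}(\log J)^C .
\end{equation}

At $t=t_0$ we have $|v_j|=|B_j(y)|/4\le\eps$, whereas $t_0\asymp(\log J)^{-\beta-p}$. So $y_j\ge t_0/2$, and the event $\{z_j\ge t_0/2\}$ has probability at least $1/2$ at $y$. Since $F(x)_j=j^{-p}x_j$, its prior predictive probability is at most
\[
\PP(\tau\|W\|\ge t_0/4)+\PP(\delta\xi_j\ge t_0/4)\le Ce^{-c(t_0/\tau_\beta)^q}+e^{-ct_0^2/\delta^2}.
\]
The data processing inequality for this event and \eqref{eq:key} yield
\[
G(t_0)\ge\mathcal I(y)\ge c\min\big\{t_0^q\,J^{-\beta-p-d_{-p}(\beta)},\ t_0^2\big\}-C\delta^2 .
\]
As $\beta>\bar\beta_{-p}$, we have $d_{-p}(\beta)<0$. This contradicts \eqref{eq:Gup} for large $J$.
\end{proof}

\end{document}
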